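\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lm}{\lambda_{\min}}
\newcommand{\ws}{w_\star}
\newcommand{\ep}{\varepsilon}
\newcommand{\be}{\mathbf{e}}

\title{Unconditionally Stable Implicit Temporal Difference Learning\\ without Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Temporal difference (TD) learning is sensitive to its step size. Kim, Toulis and Laber proved a finite-time error bound for implicit TD learning that allows any initial step size, provided that the features are bounded and the iterates are projected onto a ball containing the unknown solution. We remove both requirements. For their algorithm, we first remove the projection and a logarithmic factor. The resulting constant is exponential in the initial step size, and we show that this cannot be avoided. Moreover, no update that multiplies the TD error by a local gain is uniformly stable. We then introduce balanced implicit TD($\lambda$), a rank-two implicit update with the same target and order of cost as TD($\lambda$). It is nonexpansive on every trajectory, for every step size. Its last iterate satisfies a mean-squared error bound with explicit polynomial constants, at all times and for every nonincreasing step size sequence. The bound holds under Markovian sampling, needs no projection, and assumes only fourth moments of the features and rewards.
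\end{abstract}

\section{Introduction}
\noindent Temporal difference (TD) learning \cite{sutton} estimates the value function of a policy from a single stream of transitions. With linear function approximation, an update takes time proportional to the number of features, and the iterates converge almost surely to the solution of a projected Bellman equation \cite{tvr}.

Finite-time guarantees under Markovian data usually rely on a projection or on small step sizes. Bhandari et al.\ \cite{bhandari} used a projection, and Srikant and Ying \cite{srikant} replaced it with a step size restriction. More recently, Li et al.\ \cite{li} obtained a last-iterate rate $\tilde{\mathcal O}(1/n)$ for regularized TD(0) with a prescribed small step size and normalized features. Their constant is exponential in the mixing time. Lee and Orabona \cite{lee} proved high-probability bounds for averaged TD(0), with a step size scaled by the largest feature norm and the mixing time. Their variant that does not use the mixing time has doubly exponential constants.

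Unbounded features are harder to handle. Durmus et al.\ \cite{durmus} require small step sizes and restrict the growth of the features through a super-Lyapunov function. Haque and Maguluri \cite{haque} allow unbounded noise under moment conditions, but project the iterates in that case. Some safeguard is needed, since the mean-squared error (MSE) of unprojected stochastic approximation can diverge under unbounded Markovian noise \cite{borkar}.

Implicit updates are a well-studied way to stabilize stochastic optimization \cite{toulis,bianchi,asi}. Tamar et al.\ \cite{tamar} applied them to TD($\lambda$), and Kim, Toulis and Laber \cite{ktl} developed the finite-time theory. Their main on-policy results \cite[Theorems 4.8 and 4.13]{ktl} give an MSE of order $n^{-s}\log n$ for step sizes $\alpha_n=\alpha_1n^{-s}$, with $s\in(1/2,1)$ and any $\alpha_1>0$. The case $s=1$ is covered under a further condition. These results need bounded features and a projection whose radius is at least the norm of the solution. The extensions to average reward \cite{kcl} and SARSA \cite{kl} also analyze projected iterates. This leaves open whether an implicit update can supply the stability by itself.

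\subsection{Contributions}
\noindent We show that the existing implicit update cannot do so, and we construct one that does. Our results are:
\begin{itemize}
\item for the algorithm of \cite{ktl}, an $\mathcal O(\alpha_n)$ bound without projection, for all $s\in(0,1)$, and for $s=1$ above a sharp threshold (Theorem \ref{thm:old});
\item a matching lower bound on its constant $\exp(C\alpha_1^{1/s})$, and an example with unbounded features in which its MSE is unbounded for every $\alpha_1$ (Theorem \ref{thm:lower});
\item an impossibility result for all updates that multiply the TD error by a local gain (Theorem \ref{thm:barrier});
\item balanced implicit TD($\lambda$), which is stable on every trajectory (Lemma \ref{lem:mono});
\item as the main result, an explicit MSE bound for this algorithm with no projection, no upper limit on the step size and no bound on the features (Theorem \ref{thm:main} and Corollary \ref{cor:rates}).
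\end{itemize}
Table \ref{tab} compares these results with earlier work. Section \ref{sec:back} gives the setting, and Section \ref{sec:alg} derives the algorithm. Section \ref{sec:theory} states the theorems, and Section \ref{sec:ex} examines their sharpness. The proofs are in the appendices.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Result} & Any $\alpha_1$ & No projection & Unbounded features & Last iterate\\ \hline
Bhandari et al.\ \cite{bhandari} & $\times$ & $\times$ & $\times$ & \checkmark\\ \hline
Srikant and Ying \cite{srikant} & $\times$ & \checkmark & $\times$ & \checkmark\\ \hline
Durmus et al.\ \cite{durmus} & $\times$ & \checkmark & restricted growth & \checkmark\\ \hline
Haque and Maguluri \cite{haque} & $\times$ & if bounded & if projected & \checkmark\\ \hline
Li et al.\ \cite{li} & $\times$ & \checkmark & $\times$ & \checkmark\\ \hline
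Lee and Orabona \cite{lee} & $\times$ & \checkmark & $\times$ & $\times$\\ \hline
Kim et al.\ \cite{ktl} & \checkmark & $\times$ & $\times$ & \checkmark\\ \hline
\textbf{Theorem \ref{thm:old}} & \checkmark & \checkmark & $\times$ & \checkmark\\ \hline
\textbf{Theorem \ref{thm:main}} & \checkmark & \checkmark & \checkmark & \checkmark\\ \hline
\end{tabular}
\caption{Finite-time bounds for linear TD methods under Markovian data. ``Any $\alpha_1$'' means that the initial step size may be arbitrarily large.}\label{tab}
\end{table}

\section{Background}\label{sec:back}
\subsection{Value function}
\noindent A fixed policy induces a Markov chain $(x_n)_{n\ge1}$ on a measurable space $\mathcal X$, with kernel $P$ and stationary distribution $\pi$. As in \cite{ktl}, we take $x_1\sim\pi$. Given rewards $r_n=r(x_n)$ and a discount factor $\gamma\in(0,1)$, the value function is
\[
V(x)=\E\Big(\sum_{n\ge1}\gamma^{n-1}r_n\Bigm| x_1=x\Big).
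\]
We approximate it by $\phi(x)^\top w$, where $\phi:\mathcal X\to\R^d$, and write $\phi_n=\phi(x_n)$.

\subsection{Temporal difference learning}
\noindent Fix $\lambda\in[0,1]$ and put $\beta=\lambda\gamma$. The eligibility trace and the TD error are
\[
z_n=\beta z_{n-1}+\phi_n\quad(z_0=0),\qquad \delta_n(w)=r_n+\gamma\phi_{n+1}^\top w-\phi_n^\top w .
\]
Standard TD($\lambda$) is the recursion $w_{n+1}=w_n+\alpha_n\delta_n(w_n)z_n$. Implicit TD($\lambda$) \cite{tamar,ktl} is
\begin{equation}\label{eq:old}
w_{n+1}=w_n+\tilde\alpha_n\delta_n(w_n)z_n,\qquad \tilde\alpha_n=\frac{\alpha_n}{1+\alpha_n\|z_n\|^2}.
\end{equation}
Throughout, the starting point $w_1$ and the step sizes $\alpha_n>0$ are deterministic.

\subsection{Stochastic approximation}
\noindent The steady-state mean of $\delta_n(w)z_n$ is the affine function
\begin{equation}\label{eq:mean}
b-Aw:=\E\{\phi_1\Delta_w(x_1)\},\qquad \Delta_w(x):=\sum_{i\ge0}\beta^i\,\E\{\delta_{1+i}(w)\mid x_1=x\}.
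\end{equation}
With $\Gamma=\E(\phi_1\phi_1^\top)$, we have $A=\Gamma-(\gamma-\beta)\sum_{i\ge1}\beta^{i-1}\E(\phi_1\phi_{1+i}^\top)$. The Cauchy--Schwarz inequality gives $v^\top Av\ge\frac{1-\gamma}{1-\beta}v^\top\Gamma v$. When $\Gamma$ is positive definite, the TD fixed point $\ws=A^{-1}b$ is therefore well defined. It is the target of every algorithm below.

\subsection{Numerical instability}\label{sec:instab}
\noindent The normalization in \eqref{eq:old} does not prevent exponential growth. Consider the chain on $\{1,2,3,4\}$ with
\begin{equation}\label{eq:chain}
P(1,1)=P(1,2)=\tfrac12,\qquad P(2,3)=P(3,4)=P(4,1)=1,\qquad \pi=\tfrac15(2,1,1,1).
\end{equation}
Take $\lambda=0$ and $r\equiv0$, so that $\ws=0$. With $\be_1,\be_2$ the standard basis of $\R^2$, let
\begin{equation}\label{eq:feat}
\phi(1)=0,\qquad\phi(2)=\be_1,\qquad\phi(3)=(6/\gamma)(\be_1+\be_2),\qquad\phi(4)=\be_2 .
\end{equation}
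In the limit of large step sizes, the updates \eqref{eq:old} along $1\to2\to3\to4\to1$ act as
\[
\be_1\mapsto\be_1\mapsto6\be_1\mapsto3\be_1-3\be_2\mapsto3\be_1 .
\]
Each passage around the cycle triples the error.

\section{Balanced implicit temporal difference learning}\label{sec:alg}
\noindent An implicit step is nonexpansive when the operator being inverted is monotone \cite{rock}. The sampled TD matrix $A_n=z_n(\phi_n-\gamma\phi_{n+1})^\top$ need not be monotone, although its steady-state mean $A$ is. We repair each sample by adding a telescoping term. Define
\[
B_n=z_n\Big(\phi_n-\frac{1-\gamma\beta}{2}z_n\Big)^{\!\top},\qquad M_n=A_n+B_{n+1}-B_n .
\]
\emph{Balanced implicit TD($\lambda$)} is the recursion
\begin{equation}\label{eq:new}
w_{n+1}=w_n+\alpha_n\,(r_nz_n-M_nw_{n+1}).
\end{equation}
For $\lambda=0$,
\[
M_n=\tfrac12\phi_n\phi_n^\top+\tfrac12\phi_{n+1}\phi_{n+1}^\top-\gamma\phi_n\phi_{n+1}^\top ,
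\]
so the usual term $\phi_n\phi_n^\top$ is shared equally between the two ends of the transition. The next lemma shows that an update takes $\mathcal O(d)$ time and memory.

\begin{lemma}\label{lem:form}
Let $Z_n=[z_n,\ z_{n+1}]\in\R^{d\times2}$ and
$J=\begin{pmatrix}(1+\gamma\beta)/2&-\gamma\\-\beta&(1+\gamma\beta)/2\end{pmatrix}$.
Then $M_n=Z_nJZ_n^\top$, and \eqref{eq:new} has the unique solution
\[
w_{n+1}=w_n+\alpha_nZ_n\big(I_2+\alpha_nJZ_n^\top Z_n\big)^{-1}\big\{(r_n,0)^\top-JZ_n^\top w_n\big\}.
\]
\end{lemma}

\noindent The amount of monotonicity is measured by
\[
\kappa=\frac{1-\gamma^2}{1-\gamma\beta}\in\Big[\frac{1-\gamma}{1-\beta},\,1\Big].
\]

\begin{lemma}\label{lem:mono}
For every sequence of features and rewards, every $\alpha_n>0$ and every $v\in\R^d$:
\begin{enumerate}
\item[(a)] $\kappa(\phi_{n+1}^\top v)^2\le2v^\top M_nv$;
\item[(b)] $\kappa\|M_nv\|^2\le2(\|z_n\|^2+\|z_{n+1}\|^2)\,v^\top M_nv$;
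\item[(c)] $\|(I+\alpha_nM_n)^{-1}\|\le1$, and the iterates \eqref{eq:new} satisfy
$\|w_{n+1}\|^2\le\|w_n\|^2+\dfrac{\alpha_nr_n^2}{(1-\gamma)(1-\beta)}$.
\end{enumerate}
\end{lemma}

\noindent For $\lambda=0$, the sum-of-squares identity behind (a) is a per-sample version of the Dirichlet form representation of $v^\top Av$ in \cite{ollivier,liu}. Trajectory-wise analysis of TD-type methods, with restricted step sizes, goes back to \cite{sw}.

\section{Theoretical analysis}\label{sec:theory}
\noindent We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|Y\|_p=(\E\|Y\|^p)^{1/p}$. Expectation given $x_1,\dots,x_n$ is denoted by $\E_n$.

\begin{assumption}[Uniform ergodicity]\label{as:mix}
$\rho(t):=\sup_xd_{\rm TV}\{P^t(x,\cdot),\pi\}\to0$ as $t\to\infty$.
\end{assumption}

\begin{assumption}[Moments and rank]\label{as:mom}
The norms $\|\phi_1\|_4$ and $\|r_1\|_4$ are finite, and the smallest eigenvalue $\lm$ of $\Gamma$ is positive.
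\end{assumption}

\noindent Both assumptions hold in the setting of \cite{ktl}, which has a finite, irreducible, aperiodic chain and full-rank features. We allow $\phi_{\max}:=\sup_x\|\phi(x)\|$ to be infinite.

\begin{definition}[Feature scale and mixing time]\label{def:tau}
\[
K^2=\min\Big\{\phi_{\max}^2,\ \frac{4\E\|\phi_1\|^4}{\lm}\Big\},\qquad \tau=\min\Big\{t\ge1:\rho(t)\le\frac{\lm}{16K^2}\Big\}.
\]
\end{definition}

\noindent Note that $\lm\le K^2<\infty$ and that $\tau$ does not depend on $n$ or on the step sizes. We describe the noise through the Poisson equation, a classical tool \cite{bmp}.

\begin{lemma}\label{lem:noise}
Under Assumptions \ref{as:mix} and \ref{as:mom}, the sequences $(m_n)$ and $(h_n)$ constructed in Appendix \ref{app:prelim} satisfy
\[
r_nz_n-M_n\ws=m_n+h_n-h_{n+1},\qquad \E_nm_n=0,
\]
where $h_n$ is a function of $x_1,\dots,x_n$ and $m_n$ is a function of $x_1,\dots,x_{n+1}$. Moreover, with $\Lambda=\|\phi_1\|_4\|\delta_1(\ws)\|_4/(1-\beta)^2$,
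\[
\sigma:=\sup_n\|m_n\|_2\le3\sqrt\tau\Lambda,\qquad H:=\sup_n\|h_n\|_2\le3\tau\Lambda+\frac{2\|\phi_1\|_4\|\phi_1^\top\ws\|_4}{1-\beta}.
\]
\end{lemma}

\noindent Balancing affects only $h_n$. For $\lambda=0$, $\sigma^2$ is the trace of the long-run covariance of the ordinary TD noise $\delta_n(\ws)\phi_n$.

\subsection{Finite-time analysis of implicit TD without projection}
\noindent We begin with the algorithm of \cite{ktl}. Let $\mu_A$ be the smallest real part of an eigenvalue of $A$, so that $\mu_A\ge(1-\gamma)\lm/(1-\beta)$.

\begin{theorem}[Implicit TD($\lambda$) without projection]\label{thm:old}
Suppose that Assumptions \ref{as:mix} and \ref{as:mom} hold and that $\phi$ and $r$ are bounded. Fix $s\in(0,1]$, $\mu\in(0,\mu_A)$ and $a>0$, with $2\mu a>1$ if $s=1$. There is a constant $C$ such that, for all $\alpha_1\ge a$, all $w_1$ and all $n\ge1$, the iterates \eqref{eq:old} with $\alpha_n=\alpha_1n^{-s}$ satisfy
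\[
\E\|w_{n+1}-\ws\|^2\le\exp(C\alpha_1^{1/s})\Big[\exp\Big\{-2\mu\sum_{k=1}^n\min(\alpha_k,1)\Big\}\|w_1-\ws\|^2+\alpha_n\Big].
\]
\end{theorem}

\begin{remark}
Relative to \cite{ktl}, this removes the projection, the factor $\log n$ and the restriction $s>1/2$. For $s=1$, the TD(0) theorem of \cite{ktl} requires $\phi_{\max}^2<4(1-\gamma)\lm$. Since $d\lm\le\phi_{\max}^2$, that requirement fails whenever $d\ge4$ or $\gamma\ge3/4$. Theorem \ref{thm:old} gives the rate $1/n$ as soon as $2\mu_A\alpha_1>1$. The proof is a standard Poisson-equation argument, as used for small step sizes in \cite{haque}, preceded by a crude bound on the initial phase.
\end{remark}

\noindent The crude bound turns out to have the correct order.

\begin{theorem}[Lower bounds for implicit TD(0)]\label{thm:lower}
Fix $\gamma\in(0,1)$ and $s\in(0,1]$. Run \eqref{eq:old} with $\lambda=0$, $\alpha_n=\alpha_1n^{-s}$ and $w_1=\be_1\in\R^2$.
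\begin{enumerate}
\item[(a)] In the environment \eqref{eq:chain}--\eqref{eq:feat}, there is $c=c(\gamma,s)>0$ such that, for every $\alpha_1>0$,
\[
\sup_n\E\|w_n-\ws\|^2\ge\tfrac15\exp(c\alpha_1^{1/s}).
\]
\item[(b)] There is an environment satisfying Assumptions \ref{as:mix} and \ref{as:mom}, with zero rewards and all feature moments finite, in which $\sup_n\E\|w_n-\ws\|^2=\infty$ for every $\alpha_1>0$.
\end{enumerate}
\end{theorem}

\noindent Part (b) is an analogue for implicit TD of the moment divergence found in \cite{borkar}. A different normalization of the TD error would not give uniform stability either. Call a recursion a \emph{local gain rule} if it has the form
\[
w_{n+1}=w_n+\delta_n(w_n)\,p(\alpha_n,\phi_n,\phi_{n+1}),
\]
where $p(\alpha,\phi,\phi')\in\operatorname{span}\{\phi,\phi'\}$ and $p(\alpha,\phi,\phi')/\alpha\to\phi$ as $\alpha\downarrow0$ for each fixed pair $(\phi,\phi')$. Standard and implicit TD(0) are examples. Rules that use a global feature bound or earlier features are outside this class.

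\begin{theorem}[No local gain rule is uniformly stable]\label{thm:barrier}
Fix $\gamma\in(0,1)$ and a local gain rule. For every sufficiently small constant step size, on the chain \eqref{eq:chain} with zero rewards,
\[
\sup\E\|w_n\|^2=\infty ,
\]
where the supremum is over $n$, unit vectors $w_1$, and full-rank feature maps into $\R^2$.
\end{theorem}

\noindent For balanced implicit TD, the same supremum equals one at every step size, by Lemma \ref{lem:mono}(c).

\subsection{Finite-time analysis of balanced implicit TD}
\noindent Define
\[
\theta_n=\min\Big\{1,\frac{2\alpha_n\phi_{\max}^2}{\kappa(1-\beta)^2}\Big\},\qquad
\eta_n=\frac{\kappa\lm\alpha_n}{28\,(1+\kappa K^2\tau^2\alpha_n\theta_{n+1-\tau})}\quad(n\ge\tau),
\]
and set $\eta_n=0$ for $n<\tau$. For unbounded features, $\theta_n=1$. Put $E_1=(\|w_1-\ws\|+3\alpha_1H)^2$.

\begin{theorem}[Balanced implicit TD($\lambda$)]\label{thm:main}
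Under Assumptions \ref{as:mix} and \ref{as:mom}, for every $\lambda\in[0,1]$, every nonincreasing positive sequence $(\alpha_n)$ and every $n\ge1$, the iterates \eqref{eq:new} satisfy
\[
\E\|w_{n+1}-\ws\|^2\le\exp\Big(-\sum_{j=1}^n\eta_j\Big)E_1+4\sum_{k=1}^n\exp\Big(-\sum_{j=k}^n\eta_j\Big)\alpha_k^2\,(\sigma^2+2\theta_kH^2).
\]
\end{theorem}

\begin{corollary}\label{cor:rates}
In the setting of Theorem \ref{thm:main}, let $S^2=\sigma^2+2H^2$.
\begin{enumerate}
\item[(a)] Let $\alpha_n=\alpha_1n^{-s}$ with $s\in[0,1)$ and any $\alpha_1>0$. Put $q_n=1+4\kappa K^2\tau^2\alpha_n\theta_n$. For all $n\ge1$,
\[
\E\|w_{n+1}-\ws\|^2\le2\exp\Big(-\frac{\kappa\lm n\alpha_n}{56q_n}\Big)\Big(E_1+4S^2\sum_{k=1}^n\alpha_k^2\Big)+\frac{448\,q_n\alpha_n}{\kappa\lm}(\sigma^2+4\theta_nH^2).
\]
\item[(b)] Let $\alpha_n=\alpha_1/n$ with $\alpha_1\ge56/(\kappa\lm)$. Put $n_1=\tau+\kappa K^2\tau^2\alpha_1$. For all $n\ge1$,
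\[
\E\|w_{n+1}-\ws\|^2\le\frac{8\alpha_1^2S^2}{n}+\frac{n_1^2}{n^2}(E_1+16\alpha_1^2S^2).
\]
\item[(c)] Let $T\ge4$ and $\alpha_n=\alpha_1T^{-(n-1)/T}$ with any $\alpha_1>0$. For absolute constants $c,C>0$,
\begin{align*}
\E\|w_{T+1}-\ws\|^2\le{}&2(E_1+4T\alpha_1^2S^2)\exp\Big[-\frac{c\lm T}{\log T}\min\Big\{\kappa\alpha_1,\frac1{K^2\tau^2}\Big\}\Big]\\
&+\frac{CS^2}{T}\Big(\frac{\log^2T}{\kappa^2\lm^2}+\alpha_1^2\Big).
\end{align*}
\item[(d)] If $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, then $w_n\to\ws$ in mean square and almost surely.
\end{enumerate}
\end{corollary}

\begin{remark}
Part (a) gives the rate $\mathcal O(\alpha_n)$ with prefactors polynomial in $\alpha_1$ and $\tau$. It applies to both environments of Theorem \ref{thm:lower}. For bounded features and $s>0$, it yields
\[
\limsup_{n\to\infty}\frac{\E\|w_n-\ws\|^2}{\alpha_n}\le\frac{448\,\sigma^2}{\kappa\lm}.
\]
The right side does not depend on $\alpha_1$ and is at most linear in $\tau$.
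\end{remark}

\begin{remark}
The schedule in (c) is the exponential schedule that Li et al.\ \cite{li} used for TD(0). Here it gives the last-iterate rate $\tilde{\mathcal O}(1/T)$ from any initial step size. No regularization or feature normalization is needed, and no factor is exponential in the mixing time. The high-probability and curvature-free guarantees of \cite{lee} are of a different kind and do not follow from ours.
\end{remark}

\begin{remark}
Balancing has a cost: the iterate can move even when the TD error is zero. This effect enters the bound only through $H$. For bounded features, $H$ contributes $\mathcal O(\alpha_n^2)$ to the second term in (a).
\end{remark}

\section{An exactly solvable example}\label{sec:ex}
\noindent Let $d=1$, $\phi\equiv1$ and $\lambda=0$, and let the states be independent. Then $\sigma^2$ is the reward variance, $M_n=\mu_A=1-\gamma$ and $\kappa\lm=1-\gamma^2$. With a constant step size $\alpha$, recursion \eqref{eq:new} is an autoregression, and
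\[
\lim_{n\to\infty}\E(w_n-\ws)^2=\frac{\alpha\sigma^2}{(1-\gamma)\{2+\alpha(1-\gamma)\}}.
\]
Thus the leading term $\alpha\sigma^2/(\kappa\lm)$ in Corollary \ref{cor:rates}(a) is sharp up to an absolute constant.

If instead $r\equiv0$, $w_1\ne0$ and $\alpha_n=\alpha_1/n$, then \eqref{eq:old} reads $w_{n+1}=\{1-\mu_A\alpha_1/(n+\alpha_1)\}w_n$. Hence $w_n^2$ is of exact order $n^{-2\mu_A\alpha_1}$, and the threshold $1/(2\mu_A)$ for $\alpha_1$ in Theorem \ref{thm:old} cannot be lowered.

\section{Conclusion}
\noindent Without projection, the existing implicit TD algorithm keeps its convergence rate for bounded features, but its error can first become exponentially large. Adding a telescoping term makes each sampled operator monotone. The resulting implicit algorithm admits polynomial finite-time bounds for arbitrary step sizes and unbounded features. Our results concern on-policy evaluation in mean square. Off-policy methods such as TDC, and high-probability bounds, are left for future work.

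\appendix
\section{Proofs of preliminary results}\label{app:prelim}

\begin{proof}[Proof of Lemmas \ref{lem:form} and \ref{lem:mono}]
Write $z=z_n$ and $z'=z_{n+1}$. Since $\phi_{n+1}=z'-\beta z$,
\[
M_n=(z'-\gamma z)(z'-\beta z)^\top-\frac{1-\gamma\beta}{2}(z'z'^\top-zz^\top)=Z_nJZ_n^\top .
\]
With $y=z^\top v$ and $y'=z'^\top v$, this gives
\begin{equation}\label{eq:sos}
v^\top M_nv=\frac{(1-\gamma)(1-\beta)}4(y'+y)^2+\frac{(1+\gamma)(1+\beta)}4(y'-y)^2 .
\end{equation}
We have $\phi_{n+1}^\top v=\frac{1-\beta}2(y'+y)+\frac{1+\beta}2(y'-y)$. By the Cauchy--Schwarz inequality,
\[
(\phi_{n+1}^\top v)^2\le\Big(\frac{1-\beta}{1-\gamma}+\frac{1+\beta}{1+\gamma}\Big)v^\top M_nv=\frac2\kappa\,v^\top M_nv,
\]
which is (a).

Next, $\det J=(1-\gamma\beta)^2/4$. The symmetric part of $J^{-1}$ therefore has smallest eigenvalue
\[
\frac{2(1-\gamma)(1-\beta)}{(1-\gamma\beta)^2}\ge\frac{2\kappa}{(1+\gamma)^2}\ge\frac\kappa2,
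\]
where we used $(1+\gamma)(1-\beta)\ge1-\gamma\beta$. For $\xi=JZ_n^\top v$, it follows that $v^\top M_nv=\xi^\top J^{-1}\xi\ge\kappa\|\xi\|^2/2$. Since $M_nv=Z_n\xi$ and $\|Z_n\|^2\le\|z\|^2+\|z'\|^2$, we obtain (b).

By \eqref{eq:sos}, $\|(I+\alpha_nM_n)v\|\ge\|v\|$. This proves the first claim in (c) and the unique solvability of \eqref{eq:new}. Equation \eqref{eq:sos} also gives $2v^\top M_nv\ge(1-\gamma)(1-\beta)y^2$. Taking $v=w_{n+1}$,
\[
\|w_{n+1}\|^2-\|w_n\|^2\le2v^\top(w_{n+1}-w_n)\le\alpha_n\{2r_ny-(1-\gamma)(1-\beta)y^2\}.
\]
Maximizing over $y$ completes (c).

Finally, $\det(I_2+\alpha_nJZ_n^\top Z_n)=\det(I+\alpha_nM_n)\ne0$. The formula in Lemma \ref{lem:form} follows from the identity $(I+\alpha_nM_n)Z_n=Z_n(I_2+\alpha_nJZ_n^\top Z_n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Let $f\in L^2(\pi)$ be vector valued with mean zero. The Cauchy--Schwarz inequality for the measure $|P^\tau(x,\cdot)-\pi|$ gives
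\[
\|P^\tau f(x)\|^2\le2\rho(\tau)\big\{(P^\tau\|f\|^2)(x)+\|f\|_2^2\big\}.
\]
Integrating and using $\rho(\tau)\le1/16$, we get $\|P^\tau f\|_2\le\|f\|_2/2$. Therefore
\begin{equation}\label{eq:pois}
\sum_{t\ge0}\|P^tf\|_2\le2\tau\|f\|_2 .
\end{equation}
For bounded $f$ the same bound holds in the supremum norm, since $\|P^\tau f\|_\infty\le2\rho(\tau)\|f\|_\infty$.

The function $\Delta_w$ in \eqref{eq:mean} satisfies $\|\Delta_w\|_4\le\|\delta_1(w)\|_4/(1-\beta)$. Thus $f_w=\phi\Delta_w-(b-Aw)$ is centered and square integrable. Define
\[
\hat f_w=\sum_{t\ge1}P^tf_w,\qquad g_n(w)=z_n\Delta_w(x_n)+\hat f_w(x_n),
\]
and
\begin{equation}\label{eq:mw}
m_n(w)=\delta_n(w)z_n-(b-Aw)+g_{n+1}(w)-g_n(w).
\end{equation}
Substituting $z_{n+1}=\beta z_n+\phi_{n+1}$ gives
\begin{equation}\label{eq:msplit}
m_n(w)=z_n\{\delta_n(w)+\beta\Delta_w(x_{n+1})-\Delta_w(x_n)\}+\{(f_w+\hat f_w)(x_{n+1})-\hat f_w(x_n)\}.
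\end{equation}
Both braces have conditional mean zero, so $\E_nm_n(w)=0$. Set
\[
m_n=m_n(\ws),\qquad h_n=g_n(\ws)+B_n\ws .
\]
Since $r_nz_n-M_n\ws=\delta_n(\ws)z_n+(B_n-B_{n+1})\ws$, the decomposition follows from \eqref{eq:mw}.

For the bounds, write $f=f_{\ws}$ and note that $\|z_n\|_4\le\|\phi_1\|_4/(1-\beta)$ and $\|f\|_2\le\Lambda$. At $w=\ws$, the first term of \eqref{eq:msplit} is the conditional centering of $z_n\{\delta_n(\ws)+\beta\Delta_{\ws}(x_{n+1})\}$. Its $L^2$ norm is therefore at most $\Lambda$. By \eqref{eq:pois}, the second term has squared norm
\[
\|f+\hat f\|_2^2-\|\hat f\|_2^2=\E_\pi\{f^\top(f+2\hat f)\}\le4\tau\Lambda^2 .
\]
Hence $\sigma\le3\sqrt\tau\Lambda$. Similarly, $\|g_n(\ws)\|_2\le\Lambda+2\tau\Lambda$. Finally, $(1-\gamma\beta)/2\le1-\beta$ and $\|z_n^\top\ws\|_4\le\|\phi_1^\top\ws\|_4/(1-\beta)$. These give $\|B_n\ws\|_2\le2\|z_n\|_4\|\phi_1^\top\ws\|_4$, and the bound on $H$ follows.
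\end{proof}

\begin{lemma}\label{lem:excite}
Let $\bar\phi_n=\phi_n\mathbf 1\{\|\phi_n\|\le K\}$ and $\omega=\lm/2$. Then $\E_k(\bar\phi_{k+\tau}\bar\phi_{k+\tau}^\top)\succeq\omega I$ for every $k\ge1$.
\end{lemma}

\begin{proof}
Let $v$ be a unit vector. If $K=\phi_{\max}$, truncation has no effect. Otherwise it lowers $\E(\phi_1^\top v)^2$ by at most $\E\|\phi_1\|^4/K^2=\lm/4$. Since $(\bar\phi^\top v)^2\in[0,K^2]$, replacing $\pi$ by $P^\tau(x_k,\cdot)$ changes its mean by at most $K^2\rho(\tau)\le\lm/16$.
\end{proof}

\noindent Conditional excitation bounds of this kind are standard in adaptive filtering \cite{guo}.

\section{Theoretical analysis for implicit TD}

\subsection{Finite-time upper bound}

\begin{proof}[Proof of Theorem \ref{thm:old}]
Constants $C$ may depend on the environment and on $\lambda,s,\mu,a$. They do not depend on $\alpha_1$, $w_1$ or $n$. Fix $\mu'\in(\mu,\mu_A)$. By Lyapunov's theorem there is an inner product on $\R^d$, with norm $|\cdot|$, such that $\langle v,Av\rangle\ge\mu'|v|^2$.

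Put $\ep_n=w_n-\ws$ and $y_n=\ep_n+\alpha_ng_n(w_n)$. By the supremum-norm version of \eqref{eq:pois}, the maps $g_n(\cdot)$ and $m_n(\cdot)$ are affine with uniformly bounded coefficients. In particular, $\E_nm_n(w_n)=0$. We also have
\begin{equation}\label{eq:steps}
|w_{n+1}-w_n|\le C\alpha_n(1+|\ep_n|),\qquad|\tilde\alpha_n-\alpha_n|\le C\alpha_n^2,\qquad\alpha_n-\alpha_{n+1}\le\frac{\alpha_n^2}{an^{1-s}} .
\end{equation}
By \eqref{eq:mw}, $y_{n+1}=(I-\alpha_nA)y_n+\alpha_nm_n(w_n)+\xi_n$, where
\begin{align*}
\xi_n={}&\alpha_n^2Ag_n(w_n)+(\tilde\alpha_n-\alpha_n)\delta_n(w_n)z_n\\
&+(\alpha_{n+1}-\alpha_n)g_{n+1}(w_n)+\alpha_{n+1}\{g_{n+1}(w_{n+1})-g_{n+1}(w_n)\}.
\end{align*}
By \eqref{eq:steps}, $|\xi_n|\le C\alpha_n^2(1+|\ep_n|)$.

\emph{Small step sizes.} Let $\bar\alpha<\min\{1,1/(2\mu)\}$ be a sufficiently small positive constant, and put $n_0=\lceil(\alpha_1/\bar\alpha)^{1/s}\rceil$. For $n\ge n_0$ we have $\alpha_n\le\bar\alpha$, so $|\ep_n|\le2|y_n|+C\alpha_n$ and
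\[
\E_n|y_{n+1}|^2\le(1-2\mu'\alpha_n)|y_n|^2+C\alpha_n^2(1+|y_n|^2)\le(1-2\mu\alpha_n)|y_n|^2+C\alpha_n^2 .
\]
There is also $c>0$ such that
\[
(1-2\mu\alpha_n)\alpha_n+c\alpha_n^2\le\alpha_{n+1}\qquad(n\ge n_0).
\]
For $s=1$, this follows from \eqref{eq:steps} and $1/a<2\mu$. For $s<1$, it follows from \eqref{eq:steps} and $n_0\ge(a/\bar\alpha)^{1/s}$ once $\bar\alpha$ is small. By induction, for $n\ge n_0$,
\[
\E|y_{n+1}|^2\le\Pi_n\,\E|y_{n_0}|^2+C\alpha_{n+1},\qquad\Pi_n:=\prod_{k=n_0}^n(1-2\mu\alpha_k)\le\frac{\alpha_{n+1}}{\alpha_{n_0}}\le\frac{n_0\alpha_{n+1}}a .
\]
In addition, $\Pi_n\le e^{2\mu n_0}\exp\{-2\mu\sum_{k\le n}\min(\alpha_k,1)\}$.

\emph{Initial phase.} For $k\le n_0$ we have $\alpha_k\le n_0/k$. Thus, for $n\le n_0+1$,
\[
\frac{1+|\ep_n|}{1+|\ep_1|}\le\prod_{k=1}^{n_0}\Big(1+\frac{Cn_0}k\Big)\le(1+C)^{n_0}\frac{n_0^{n_0}}{n_0!}\le\{e(1+C)\}^{n_0}.
\]
In particular, $\E|y_{n_0}|^2\le e^{Cn_0}(1+|\ep_1|^2)$. Use the first bound on $\Pi_n$ for the constant term and the second for $|\ep_1|^2$. This proves the claim for $n\ge n_0$, with prefactor $e^{Cn_0}$. For $n<n_0$, the claim follows from the last display, because $\alpha_n\ge a/n_0$ and $\sum_{k\le n}\min(\alpha_k,1)\le n_0$. Finally, $n_0\le C\alpha_1^{1/s}$ since $\alpha_1\ge a$.
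\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Transitions out of state $1$ leave the iterate unchanged. For $\phi\ne0$, the update matrix of \eqref{eq:old} tends to $I-\phi(\phi-\gamma\phi')^\top/\|\phi\|^2$ as the step size grows. Hence, as the three step sizes along $2\to3\to4\to1$ tend to infinity, the product of the update matrices tends to
\[
\begin{pmatrix}3&\frac52+\frac{\gamma^2}{12}\\0&0\end{pmatrix}.
\]
Choose $\alpha_*=\alpha_*(\gamma)>0$ so that each entry is within $1/4$ of its limit when these step sizes are all at least $\alpha_*$.

Consider a vector $(u,v)$ with $u>0$ and $|v|\le u/6$. Its image under such a product has first coordinate at least $3u-u/2-7u/24\ge2u$. The second coordinate has absolute value at most $7u/24\le2u/6$. The cone of these vectors is therefore preserved, and the first coordinate at least doubles.

With probability $\frac252^{-N}$, the chain starts at $1$ and completes $N$ cycles without a self-loop. If $\alpha_{4N}\ge\alpha_*$, it follows that
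\begin{equation}\label{eq:growth}
\E\|w_{4N+1}\|^2\ge\tfrac25\,2^{-N}4^N=\tfrac25\,2^N .
\end{equation}
This bound is trivial for $N=0$. Taking $N=\lfloor(\alpha_1/\alpha_*)^{1/s}/4\rfloor$ proves (a).

(b) Use states $(i,j)\in\{1,2,3,4\}\times\{1,2,\dots\}$, zero rewards, and features $j\phi(i)$ with $\phi$ as in \eqref{eq:feat}. The first coordinate follows \eqref{eq:chain}. The second is redrawn from the law $(2^{-j})_{j\ge1}$ at each transition $1\to1$, and is otherwise unchanged. The product of the two laws is stationary, and all feature moments are finite. From any state, the fourth transition is a redraw with probability at least $1/16$. This is Doeblin's condition, which implies Assumption \ref{as:mix}.

With zero rewards, multiplying the features by $j$ has the same effect in \eqref{eq:old} as multiplying the step size by $j^2$. Let $j_N=\lceil(4N\alpha_*/\alpha_1)^{1/2}\rceil$, so that $j_N^2\alpha_{4N}\ge\alpha_*$. Restrict the argument for \eqref{eq:growth} to the initial state $(1,j_N)$. This gives $\E\|w_{4N+1}\|^2\ge\frac252^{N-j_N}$, which tends to infinity.
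\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
For $L>0$, take
\[
\phi(1)=0,\qquad\phi(2)=\tfrac\gamma2\be_1,\qquad\phi(3)=\be_1,\qquad\phi(4)=\gamma^{-1}\be_1+L\be_2 .
\]
A transition $i\to j$ multiplies the iterate by $Q_{ij}=I-p_{ij}\{\phi(i)-\gamma\phi(j)\}^\top$, where $p_{ij}=p(\alpha,\phi(i),\phi(j))$. We have $Q_{11}=I$ and $Q_{34}\be_1=\be_1$. The assumptions on $p$ give $Q_{12}\be_1=t_1\be_1$ and $Q_{23}\be_1=t_2\be_1$, where
\[
t_1=1+o(\alpha),\qquad t_2=1+\gamma^2\alpha/4+o(\alpha).
\]
Neither number depends on $L$. For every sufficiently small $\alpha$, both are positive and $t_1t_2>1$. Fix such an $\alpha$.

Suppose that the supremum in the theorem equals $C<\infty$. Each of the five possible transitions occurs first with probability $1/5$. Hence $\|Q_{ij}\|\le\sqrt{5C}$ for all $L$. Since $Q_{41}=I-p_{41}\phi(4)^\top$, we obtain $\|p_{41}\|\le(1+\sqrt{5C})/L$. Thus $Q_{41}\be_1=\be_1-p_{41}/\gamma\to\be_1$ as $L\to\infty$.

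Start from $w_1=\be_1$. The matrices are uniformly bounded, so induction along any fixed path gives
\[
\lim_{L\to\infty}w_n=t_1^{N_1}t_2^{N_2}\be_1 .
\]
Here $N_1$ and $N_2$ count the transitions $1\to2$ and $2\to3$ before time $n$. By Fatou's lemma, $\E(t_1^{2N_1}t_2^{2N_2})\le C$ for every $n$. However, $|N_1-N_2|\le1$ and $N_1\to\infty$ almost surely as $n\to\infty$. The integrand therefore tends to infinity, and a second use of Fatou's lemma gives a contradiction.
\end{proof}

\section{Theoretical analysis for balanced implicit TD}

\subsection{The main bound}
\noindent The usual treatment of Markovian data needs small step sizes so that the iterate moves little during one mixing time. We instead charge that movement to the energy dissipated by the implicit step. This works at every step size and requires no bound on $M_n$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\ep_n=w_n-\ws$ and $G_n=\alpha_nM_n\ep_{n+1}$. By Lemma \ref{lem:noise},
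\begin{equation}\label{eq:err}
\ep_{n+1}+G_n=\ep_n+\alpha_n(m_n+h_n-h_{n+1}).
\end{equation}
Lemma \ref{lem:mono}(c) and induction show that $\ep_n$ is square integrable. By \eqref{eq:err}, so is $G_n$. Define
\[
D_n=\E\big(2\ep_{n+1}^\top G_n+\|G_n\|^2\big),\qquad\nu_n=2\alpha_n^2(\sigma^2+2\theta_nH^2).
\]
Both terms in $D_n$ are nonnegative, and the sequences $(\theta_n)$ and $(\nu_n)$ are nonincreasing. Lemma \ref{lem:mono}(a) and (b), with $\|z_n\|\le\phi_{\max}/(1-\beta)$, give
\begin{equation}\label{eq:diss}
\kappa\alpha_n\|\phi_{n+1}^\top\ep_{n+1}\|_2^2\le D_n,\qquad\|G_n\|_2^2\le\theta_nD_n .
\end{equation}
When $\theta_n=1$, the second inequality is immediate from the definition of $D_n$.

\medskip\noindent\textbf{Step 1: an energy inequality.}
Let $u_n=\|\ep_n+\alpha_nh_n\|_2^2$ and $u_n'=\|\ep_{n+1}+\alpha_nh_{n+1}\|_2^2$. Rearrange \eqref{eq:err} as
\begin{equation}\label{eq:shift}
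(\ep_{n+1}+\alpha_nh_{n+1})+G_n=(\ep_n+\alpha_nh_n)+\alpha_nm_n .
\end{equation}
Taking squared $L^2$ norms and using $\E_nm_n=0$, we get
\[
u_n'+D_n+2\alpha_n\E(h_{n+1}^\top G_n)\le u_n+\alpha_n^2\sigma^2 .
\]
By \eqref{eq:diss}, the cross term has absolute value at most $2\alpha_nH\sqrt{\theta_nD_n}\le D_n/2+2\alpha_n^2\theta_nH^2$. Hence
\begin{equation}\label{eq:en0}
u_n'+D_n/2\le u_n+\nu_n/2 .
\end{equation}

To account for changes of step size, put
\[
c_n=\alpha_nH,\qquad F_n(u)=\big(\sqrt{u+c_n^2}+c_n\big)^2,\qquad U_n=F_n(u_n).
\]
The triangle inequality gives
\begin{equation}\label{eq:equiv}
\|\ep_n\|_2\le\sqrt{U_n}\le\|\ep_n\|_2+3\alpha_nH .
\end{equation}
It also gives $\sqrt{u_{n+1}}\le\sqrt{u_n'}+c_n-c_{n+1}$. Therefore
\[
\sqrt{u_{n+1}+c_{n+1}^2}\le\sqrt{u_n'+c_n^2}+c_n-c_{n+1},
\]
which says that $U_{n+1}\le F_n(u_n')$. Since $1\le F_n'\le2$ on $[0,\infty)$, \eqref{eq:en0} implies
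\begin{equation}\label{eq:en}
U_{n+1}+D_n/2\le F_n(u_n'+D_n/2)\le F_n(u_n+\nu_n/2)\le U_n+\nu_n .
\end{equation}

\medskip\noindent\textbf{Step 2: dissipation controls the error.}
Let $n\ge\tau$ and $k=n+1-\tau$. Define
\[
\bar D_n=\frac1\tau\sum_{j=k}^nD_j,\qquad X_n=\frac{D_n+\bar D_n}4+\nu_k,\qquad R_n=\frac1{\kappa\alpha_n}+K^2\tau^2\theta_k .
\]
We first check that
\begin{equation}\label{eq:R}
K^2/\theta_k\le R_n,\qquad K^2\tau\le R_n .
\end{equation}
The first inequality is clear if $\theta_k=1$. Otherwise $K^2/\theta_k\le\kappa/(2\alpha_k)\le1/(\kappa\alpha_n)$, because $K\le\phi_{\max}$, $\kappa\le1$ and $\alpha_k\ge\alpha_n$. The second inequality follows since $K^2\tau$ is the geometric mean of $K^2/\theta_k$ and $K^2\tau^2\theta_k$.

Now sum \eqref{eq:err} over $j=k,\dots,n$. The terms $\alpha_jm_j$ are orthogonal. Summation by parts bounds the $L^2$ norm of $\sum_j\alpha_j(h_j-h_{j+1})$ by $2\alpha_kH$. Applying \eqref{eq:diss} to the terms $G_j$, we obtain
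\[
\|\ep_{n+1}-\ep_k\|_2\le\tau\sqrt{\theta_k\bar D_n}+\alpha_k(\sqrt\tau\sigma+2H).
\]
The error $\ep_k$ is a function of $x_1,\dots,x_k$. Lemma \ref{lem:excite} therefore gives
\[
\sqrt\omega\,\|\ep_k\|_2\le\|\bar\phi_{n+1}^\top\ep_k\|_2\le\|\phi_{n+1}^\top\ep_{n+1}\|_2+K\|\ep_{n+1}-\ep_k\|_2 .
\]
Combine these two displays with \eqref{eq:diss}, \eqref{eq:equiv} and $\omega\le K^2$. Then use \eqref{eq:R} and the Cauchy--Schwarz inequality:
\begin{align}
\sqrt{\omega U_k}&\le\sqrt{\frac{D_n}{\kappa\alpha_n}}+K\tau\sqrt{\theta_k\bar D_n}+K\alpha_k(\sqrt\tau\sigma+5H)\nonumber\\
&\le\sqrt{R_n}\Big\{\sqrt{D_n+\bar D_n}+\alpha_k(\sigma+5\sqrt{\theta_k}H)\Big\}\nonumber\\
&\le\sqrt{R_n}\Big\{\sqrt{D_n+\bar D_n}+\sqrt{7\nu_k}\Big\}\le\sqrt{11R_nX_n}.\label{eq:obs}
\end{align}

\medskip\noindent\textbf{Step 3: a one-step recursion.}
Set $D_j=\nu_j=0$ for $j\le0$. This extends the definitions of $\bar D_n$ and $X_n\ge0$ to all $n\ge1$. Let
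\[
W_n=U_n+\sum_{i=1}^{\tau-1}\Big\{\frac14\Big(1-\frac i\tau\Big)D_{n-i}+\nu_{n-i}\Big\}.
\]
From time $n$ to time $n+1$, the sum changes by $(D_n-\bar D_n)/4+\nu_n-\nu_{n+1-\tau}$. Thus \eqref{eq:en} gives
\begin{equation}\label{eq:W}
W_{n+1}+X_n\le W_n+2\nu_n\qquad(n\ge1).
\end{equation}
For $n\ge\tau$, summing \eqref{eq:en} over $j=k,\dots,n$ gives
\[
W_{n+1}\le U_{n+1}+\frac14\sum_{j=k}^nD_j+\tau\nu_k\le U_k+2\tau\nu_k .
\]
By \eqref{eq:obs} and $\omega\tau\le K^2\tau\le R_n$, we conclude that $\omega W_{n+1}\le13R_nX_n$.

Put $a_n=\omega/(13R_n)\le1/13$. Then $\log(1+a_n)\ge\frac{13}{14}a_n=\eta_n$, and \eqref{eq:W} yields
\[
W_{n+1}\le e^{-\eta_n}(W_n+2\nu_n).
\]
For $n<\tau$, this holds directly by \eqref{eq:W}. Iterate the inequality. The theorem follows because $W_1=U_1\le E_1$ and $\E\|\ep_{n+1}\|^2\le W_{n+1}$, by \eqref{eq:equiv}.
\end{proof}

\subsection{Particular step size sequences}

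\begin{proof}[Proof of Corollary \ref{cor:rates}]
(a) Let $\zeta=\kappa\lm\alpha_n/(28q_n)$, and suppose first that $n\ge4\tau$. For $n/2<k\le n$,
\[
\alpha_n\le\alpha_k\le2\alpha_n,\qquad\theta_k\le2\theta_n,\qquad\theta_{k+1-\tau}\le4\theta_n ,
\]
so $\eta_k\ge\zeta$. These indices contribute at most $16\alpha_n^2(\sigma^2+4\theta_nH^2)/\zeta$ in Theorem \ref{thm:main}. Every other term has an exponential factor at most $e^{-n\zeta/2}$.

If $n<4\tau$, the proof of \eqref{eq:R}, with $\theta_n$ in place of $\theta_k$, gives $\zeta\le1/(28\tau)$. Then $2e^{-n\zeta/2}\ge1$, and it suffices to bound each exponential in Theorem \ref{thm:main} by one.

(b) For $j\ge\tau$ we have $\eta_j\ge2/(j+n_1-\tau)$. Comparison with an integral gives
\[
\exp\Big(-\sum_{j=k}^n\eta_j\Big)\le\Big(\frac{k-1+n_1}{n}\Big)^2 .
\]
This is trivially true when $n<\tau$ as well. The claim follows from $\sum_{k\le n}(k+n_1)^2/k^2\le2n+4n_1^2$.

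(c) Let $L=T/\log T$ and $c=1/(112e)$. If $L<2\tau$, the exponential in the claim is at least $e^{-2c}\ge1/2$, and the claim follows as in (a). Suppose that $L\ge2\tau$. For $j\ge\tau$,
\[
\eta_j\ge\frac{\lm}{56}\min\{\kappa\alpha_j,(K\tau)^{-2}\}.
\]
If $k\le T-L$, which includes $k=1$, at least $L/2$ indices $j\in[k,k+L]$ satisfy $j\ge\tau$. Each of them has $\alpha_j\ge\alpha_k/e$. Hence
\[
\sum_{j=k}^T\eta_j\ge cL\lm\min\{\kappa\alpha_k,(K\tau)^{-2}\}.
\]
Since $x^2e^{-x}\le1$ for $x\ge0$,
\[
\alpha_k^2\exp\Big(-\sum_{j=k}^T\eta_j\Big)\le(cL\kappa\lm)^{-2}+\alpha_1^2\exp\{-cL\lm/(K\tau)^2\}.
\]
For $k>T-L$ we have $\alpha_k\le e^2\alpha_1/T$. Summing over $k$ in Theorem \ref{thm:main} proves (c).

(d) Here $\sum\eta_n=\infty$, so Theorem \ref{thm:main} and dominated convergence give $\|\ep_n\|_2\to0$. Put $y_n=\ep_n+\alpha_nh_n$. Squaring \eqref{eq:shift} and using $\ep_{n+1}^\top G_n\ge0$ gives
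\[
\|\ep_{n+1}+\alpha_nh_{n+1}\|^2\le\|y_n+\alpha_nm_n\|^2+\alpha_n^2\|h_{n+1}\|^2 .
\]
Consequently,
\[
\E_n\|y_{n+1}\|^2\le\|y_n\|^2+\E_n\big\{\alpha_n^2(\|m_n\|^2+\|h_{n+1}\|^2)+2(\alpha_n-\alpha_{n+1})\|y_{n+1}\|\|h_{n+1}\|\big\}.
\]
The added terms are nonnegative and have summable expectations, since $(y_n)$ is bounded in $L^2$. Subtracting their partial sums from $\|y_n\|^2$ gives a supermartingale bounded in $L^1$. Hence $\|y_n\|^2$ converges almost surely, and the limit is zero because $\|y_n\|_2\to0$. Finally, $\alpha_nh_n\to0$ almost surely, since $\sum\alpha_n^2\E\|h_n\|^2<\infty$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{asi} H.~Asi and J.~C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. \emph{SIAM J. Optim.}, 2019.
\bibitem{bmp} A.~Benveniste, M.~M\'etivier and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
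\bibitem{bhandari} J.~Bhandari, D.~Russo and R.~Singal. A finite time analysis of temporal difference learning with linear function approximation. \emph{COLT}, 2018.
\bibitem{bianchi} P.~Bianchi. Ergodic convergence of a stochastic proximal point algorithm. \emph{SIAM J. Optim.}, 2016.
\bibitem{borkar} V.~Borkar, S.~Chen, A.~Devraj, I.~Kontoyiannis and S.~Meyn. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. \emph{Ann. Appl. Probab.}, 2025.
\bibitem{durmus} A.~Durmus, E.~Moulines, A.~Naumov, S.~Samsonov and H.-T. Wai. On the stability of random matrix product with Markovian noise: application to linear stochastic approximation and TD learning. \emph{COLT}, 2021.
\bibitem{guo} L.~Guo. Stability of recursive stochastic tracking algorithms. \emph{SIAM J. Control Optim.}, 1994.
\bibitem{haque} S.~U. Haque and S.~T. Maguluri. Stochastic approximation with unbounded Markovian noise: a general-purpose theorem. arXiv:2410.21704.
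\bibitem{kcl} H.~Kim, D.~D. Cho and E.~Laber. Implicit updates for average-reward temporal difference learning. arXiv:2510.06149.
\bibitem{kl} H.~Kim and E.~Laber. Implicit Q-learning and SARSA: liberating policy control from step-size calibration. arXiv:2601.18907.
\bibitem{ktl} H.~Kim, P.~Toulis and E.~Laber. Stabilizing temporal difference learning via implicit stochastic recursion. arXiv:2505.01361.
\bibitem{lee} W.-C. Lee and F.~Orabona. A single stepsize suffices for unprojected linear TD(0): simultaneous robust and fast rates via Polyak--Ruppert averaging. arXiv:2606.24981.
\bibitem{li} Y.~Li, M.~Schmidt, R.~Babanezhad and S.~Vaswani. Towards parameter-free temporal difference learning. arXiv:2603.02577.
\bibitem{liu} R.~Liu and A.~Olshevsky. Temporal difference learning as gradient splitting. \emph{ICML}, 2021.
\bibitem{ollivier} Y.~Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
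\bibitem{rock} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 1976.
\bibitem{sw} R.~E. Schapire and M.~K. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. \emph{Machine Learning}, 1996.
\bibitem{srikant} R.~Srikant and L.~Ying. Finite-time error bounds for linear stochastic approximation and TD learning. \emph{COLT}, 2019.
\bibitem{sutton} R.~S. Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 1988.
\bibitem{tamar} A.~Tamar, P.~Toulis, S.~Mannor and E.~M. Airoldi. Implicit temporal differences. arXiv:1412.6734.
\bibitem{toulis} P.~Toulis and E.~M. Airoldi. Asymptotic and finite-sample properties of estimators based on stochastic gradients. \emph{Ann. Statist.}, 2017.
\bibitem{tvr} J.~N. Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control}, 1997.
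\end{thebibliography}

\end{document}
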